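\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ha}{\mathcal{H}}
\newcommand{\dg}[1]{\langle #1\rangle}
\newcommand{\PwH}{P\textsubscript{w}H}

\title{Shifted Passivity of Power-Controlled Hamiltonian Systems:\\ A Proof by a Single Test Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Monshizadeh, Machado, Ortega and van der Schaft that a power-controlled Hamiltonian system with convex energy is shifted passive on the set where a modified dissipation matrix is positive semidefinite. The supply rate minus the derivative of the storage function does not depend on the input, so it can be evaluated at an input for which the power sources act as constant flow sources. No shifted model has to be derived. We also recover the stability results of these authors, including their estimates of the region of attraction for positive definite quadratic energy and positive definite dissipation.
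\end{abstract}

\section{Introduction}
\label{sec1}

Port-Hamiltonian (pH) models describe a physical system by the way it stores, routes and dissipates energy \cite{Schaft}. When the system operates at a forced equilibrium, the useful form of passivity is \emph{shifted} passivity, in which inputs and outputs are measured from their equilibrium values. Monshizadeh, Machado, Ortega and van der Schaft \cite{MMOS} studied this property for \emph{power-controlled Hamiltonian} (\PwH) systems, whose inputs are powers. The flow at a port is then the input divided by the effort, so the input matrix $G(x)$ varies with the state.

The leading example is a circuit that feeds a constant power load (CPL). Such a load draws more current as its voltage falls, and can thereby destabilize the circuit \cite{Emadi}. The main result of \cite{MMOS} measures this effect by a diagonal matrix $Z(x)$ that is added to the dissipation matrix $R$. If the Hamiltonian is convex, the system is shifted passive along trajectories on which $R+Z(x)\geq0$.

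In \cite{Bayu}, shifted passivity is proved for pH systems with convex Hamiltonian and constant matrices, using the Bregman distance \cite{Bregman} of the Hamiltonian as storage function. The more general criteria of \cite{Nima,John} still require a constant input matrix. In \cite{MMOS}, the dependence of $G$ on the state is handled by a lemma that constructs a shifted model. One adds and subtracts $G(x)\bar u$, factors the increment $G(x)-G(\bar x)$, and rearranges the result into a damping term. The same factorization is used for DC microgrids in \cite[Eqs.~(21)--(22)]{StrehleDC}; see also \cite[Section~4.1]{Cucuzzella}.

That argument is elementary, but we show here that the lemma and its computation can be left out altogether. At each state it suffices to check the dissipation inequality for one value of the input. We choose the value that keeps the port flows at equilibrium. The derivative of the storage function then gives the term in $R$, and the supply rate gives the term in $Z$. No increment of $G$ is ever formed.

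The ingredients are known. The storage function is that of \cite{Bayu}, while the output, the matrix $Z$ and the resulting identity are those of \cite{MMOS}. The cancellation of the input underlies the Hill--Moylan conditions \cite{HM}. Read as a feedback, our test input is an energy-shaping law in the sense of \cite{IDA}, and feedback is used to enforce shifted passivity in \cite{Wu}. Our contribution is to use this input at a single state, in order to prove the theorem for the open-loop system.

Section~\ref{sec2} recalls the model, and Section~\ref{sec3} contains the whole proof. Section~\ref{sec4} draws the consequences for stability, Section~\ref{sec5} interprets the argument for electrical networks, and Section~\ref{sec6} concludes.

\textbf{Notation.} We follow \cite{MMOS}, whose results are numbered as in its arXiv version. Gradients are columns, $\col(\cdot)$ stacks its arguments, and $\dg{a}$ is the diagonal matrix with diagonal $a$. A bar on a signal or matrix marks its equilibrium value, as in $\bar G=G(\bar x)$. The extreme eigenvalues of a symmetric matrix $A$ are $\lambda_{\rm m}\{A\}\leq\lambda_{\rm M}\{A\}$.

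\section{Model}
\label{sec2}

Let $\ha:\R^n\to\R$ be continuously differentiable, and let $J=-J^\top$, $R=R^\top\geq0$ and $u_c\in\R^n$ be constant. Fix the set $\I\subseteq\{1,\dots,n\}$ of coordinates without a power port. Inputs are vectors $u\in\R^n$ with $u_i=0$ for $i\in\I$. The \PwH\ system is
\begin{equation}\label{e:sys}
\dot x=(J-R)\nabla\ha(x)+G(x)u+u_c
\end{equation}
on $\Omega^+:=\{x:\nabla\ha(x)_i>0,\ \forall i\notin\I\}$, where $G(x)$ is diagonal with
\begin{equation}\label{e:G}
G_{ii}(x)=\begin{cases}0,& i\in\I,\\ 1/\nabla\ha(x)_i,& i\notin\I.\end{cases}
\end{equation}
The term $u_c$ is included so as to cover both Theorem~1 and Remark~2 of \cite{MMOS}.

Fix a steady state, that is, a point $\bar x\in\Omega^+$ and an input $\bar u$ with\footnote{The arXiv version of \cite{MMOS} misprints this relation as $(J-R)G(x)u=0$. Its proofs use \eqref{e:ss}.}
\begin{equation}\label{e:ss}
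0=(J-R)\nabla\ha(\bar x)+\bar G\bar u+u_c .
\end{equation}
The shifted Hamiltonian and the output are
\begin{align}
\s(x)&:=\ha(x)-\ha(\bar x)-(x-\bar x)^\top\nabla\ha(\bar x),\label{e:S}\\
y&:=G^\top(x)\nabla\s(x).\label{e:y}
\end{align}
Thus $\nabla\s(x)=\nabla\ha(x)-\nabla\ha(\bar x)$ and $\bar y=0$. Finally, define the diagonal matrices
\[
K:=\bar G\dg{\bar u},\qquad Z(x):=G(x)K .
\]

\section{Main Result: Shifted Passivity}
\label{sec3}

As in \cite{MMOS}, passivity is asserted for trajectories that remain in
\[
\bar\Omega_{\rm p}:=\{x\in\Omega^+:R+Z(x)\geq0\}.
\]

\begin{theorem}[Shifted passivity \cite{MMOS}]\label{t:main}
The system \eqref{e:sys}, \eqref{e:y} satisfies, on all of $\Omega^+$,
\begin{equation}\label{e:id}
y^\top(u-\bar u)-\dot\s=\nabla\s^\top\big(R+Z(x)\big)\nabla\s .
\end{equation}
In particular, along every trajectory in $\bar\Omega_{\rm p}$,
\begin{equation}\label{e:ineq}
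\dot\s\leq(y-\bar y)^\top(u-\bar u).
\end{equation}
If $\ha$ is convex, then $\s\geq0$, so that on these trajectories $(u-\bar u)\mapsto(y-\bar y)$ is passive with storage function $\s$.
\end{theorem}

\begin{proof}
Fix $x\in\Omega^+$. The input enters $\dot\s=\nabla\s^\top\dot x$ only through the term $\nabla\s^\top G(x)u=y^\top u$. Hence the left side of \eqref{e:id} is the same for all $u$, and we may take $u=K\nabla\ha(x)$. For this input, \eqref{e:G} gives
\[
G(x)u=\bar G\bar u,\qquad u-\bar u=K\nabla\s .
\]
By the first equality and \eqref{e:ss}, $\dot x=(J-R)\nabla\s$, so $-\dot\s=\nabla\s^\top R\nabla\s$. By the second, $y^\top(u-\bar u)=\nabla\s^\top Z\nabla\s$. The sum is \eqref{e:id}. Finally, a convex $\ha$ lies above its tangent plane at $\bar x$, which says that $\s\geq0$.
\end{proof}

\begin{remark}[The test input]
In components, the input used above is
\[
u_i=\bar u_i\,\frac{\nabla\ha(x)_i}{\nabla\ha(\bar x)_i},\qquad i\notin\I .
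\]
Each power is scaled with its effort, so that the flow is unchanged. This input serves only to evaluate a function of $x$. The input that actually drives the system is arbitrary.
\end{remark}

\begin{remark}[The restriction to $\bar\Omega_{\rm p}$]
If all $\bar u_i\geq0$, then $Z\geq0$ and $\bar\Omega_{\rm p}=\Omega^+$, as noted in \cite{MMOS}. With loads, passivity can fail on $\Omega^+$. Take $n=1$, $\ha=x^2/2$, $R=1$, $u_c=3$ and $(\bar x,\bar u)=(2,-2)$. The constant trajectory $(x,u)=(1/2,-5/4)$ has supply rate $y(u-\bar u)=-9/4$, which rules out every storage function.
\end{remark}

\section{Stability Analysis for Constant Inputs}
\label{sec4}

We now check that the general stability results of \cite{MMOS} also follow from \eqref{e:id}, without the shifted model. In this section $u=\bar u$ and, as in \cite{MMOS}, $\I=\{i:\bar u_i=0\}$. Then
\begin{equation}\label{e:lyap}
\dot\s=-\nabla\s^\top\big(R+Z(x)\big)\nabla\s .
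\end{equation}

\subsection{Local stability}

\begin{corollary}[Local stability \cite{MMOS}]
If $\ha$ is twice continuously differentiable, $\nabla^2\ha(\bar x)>0$ and $R+Z(\bar x)>0$, then $\bar x$ is asymptotically stable.
\end{corollary}

\begin{proof}
For $x\neq\bar x$ near $\bar x$ we have $\s>0$, $\nabla\s\neq0$ and $R+Z>0$. By \eqref{e:lyap}, $\s$ is a strict Lyapunov function.
\end{proof}

\subsection{An estimate of the region of attraction}

Assume that $R>0$ and $\ha(x)=\frac12x^\top\M x$ with $\M=\M^\top>0$, so that $\s=\frac12(x-\bar x)^\top\M(x-\bar x)$. Following \cite{MMOS}, we look for a sublevel set of $\s$ on which the efforts $e:=\M x$ obey suitable lower bounds. Choose a diagonal matrix $D$ with $0<D\leq R$. Let $\N:=\{i:\bar u_i<0\}$ be the set of loads, and put
\[
\theta_i:=-\frac{K_{ii}}{D_{ii}},\qquad
k:=\min_{i\in\N}\frac{(\bar e_i-\theta_i)^2}{2\M_{ii}},
\]
with $k=\infty$ if $\N$ is empty. Note that $\theta_i>0$ for $i\in\N$.

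\begin{theorem}[Region of attraction]\label{t:roa}
Let $\ha$, $R$ and $D$ be as above, and suppose that $\bar e_i>\theta_i$ for all $i\in\N$. Every solution of \eqref{e:sys} with $u=\bar u$, $x(0)\in\Omega^+$ and $\s(x(0))<k$ exists in $\Omega^+$ for all $t\geq0$ and converges exponentially to $\bar x$.
\end{theorem}

\begin{proof}
Choose $c$ with $\s(x(0))<c<k$, and consider the bounded set $E:=\{x\in\Omega^+:\s(x)\leq c\}$. The Cauchy--Schwarz inequality for the inner product defined by $\M$ gives $(e_i-\bar e_i)^2\leq2\M_{ii}\s(x)$. Therefore, on $E$,
\begin{equation}\label{e:lower}
e_i\geq\bar e_i-\sqrt{2\M_{ii}c}>\theta_i,\qquad i\in\N .
\end{equation}
Now $D_{ii}+Z_{ii}=D_{ii}(1-\theta_i/e_i)$ for $i\in\N$, and $Z_{ii}\geq0$ otherwise. So there is $\varepsilon>0$ with $R+Z\geq D+Z\geq\varepsilon I_n$ on $E$, where \eqref{e:lyap} then yields
\[
\dot\s\leq-\varepsilon|\nabla\s|^2\leq-2\varepsilon\lambda_{\rm m}\{\M\}\,\s .
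\]
Thus, for as long as the solution exists in $\Omega^+$, it stays in $E$ and $\s$ decays exponentially.

It remains to show that the effort at a source cannot approach zero in finite time. Write $\dot x=f+b$, where $f_i=\bar u_i/e_i$ if $\bar u_i>0$ and $f_i=0$ otherwise. By \eqref{e:lower}, $b$ is bounded on $E$. The logarithmic barrier $W:=-\sum_{\bar u_i>0}\bar u_i\ln e_i$ satisfies
\[
\dot W=-f^\top\M(f+b)\leq\tfrac14\,b^\top\M b ,
\]
so it is bounded above on bounded time intervals. Each term $-\bar u_i\ln e_i$ is bounded below on $E$, and is therefore also bounded above on such intervals. Together with \eqref{e:lower}, this confines the solution to a compact subset of $\Omega^+$ on every bounded time interval. Hence it exists for all $t\geq0$.
\end{proof}

\begin{remark}[Comparison with \cite{MMOS}]
For $D=\lambda_{\rm m}\{R\}I_n$, the level in \cite[Theorem~2]{MMOS} is
\[
k_c=\min_{1\leq i\leq n}\frac{(\bar e_i-\theta_i)^2}{2\lambda_{\rm M}\{\M\}}\leq k .
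\]
For diagonal $R$ and $\M$, and $D=R$, the level in \cite[Corollary~2]{MMOS} is
\[
k_d=\min_{i\notin\I}\frac{(\bar e_i-\theta_i)^2}{2\M_{ii}}\leq k .
\]
Both results assume $\bar e_i>-K_{ii}/\lambda_{\rm m}\{R\}$ for all $i$, which implies our hypothesis. Theorem~\ref{t:roa} therefore contains both, with initial states taken in the state space $\Omega^+$.
\end{remark}

\section{Application to Networks with Constant Power Loads}
\label{sec5}

\subsection{Single-port DC circuit}

The circuit of \cite[Section~5.1]{MMOS}, with inductor current $i_\ell$ and capacitor voltage $v>0$, obeys
\[
L\frac{di_\ell}{dt}=v_g-r_\ell i_\ell-v,\qquad
C\frac{dv}{dt}=i_\ell-\frac{v}{r_p}+\frac{u_2}{v},
\]
with positive parameters. It has the form \eqref{e:sys} with $x=\col(Li_\ell,Cv)$, $\M=\diag\{1/L,1/C\}$ and $R=\diag\{r_\ell,1/r_p\}$. Consider a steady state with load $\bar u_2=-P<0$. The test input $u_2=-Pv/\bar v$ replaces the CPL by a sink of constant current $P/\bar v$, so the proof of Theorem~\ref{t:main} is a computation in a linear circuit. Its outcome, valid for every $u_2$, is
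\begin{align*}
\dot\s={}&\Big(1-\frac{\bar v}{v}\Big)(u_2+P)-r_\ell(i_\ell-\bar\imath_\ell)^2\\
&-\Big(\frac1{r_p}-\frac{P}{v\bar v}\Big)(v-\bar v)^2 .
\end{align*}
If $\bar v^2>r_pP$, Theorem~\ref{t:roa} with $D=R$ gives $k=\frac C2(\bar v-r_pP/\bar v)^2$, the level found in \cite{MMOS}.

\subsection{Balanced AC ports}

The same test input works when the ports are two-dimensional, as for balanced AC circuits in a frame rotating at constant frequency. Passivity conditions for loads in this setting are given in \cite{StrehleAC}; our purpose is only to show how the proof carries over.

Keep \eqref{e:sys} and \eqref{e:ss}--\eqref{e:y}, but let the ports occupy disjoint pairs of coordinates, each identified with $\mathbb{C}$. Port $j$ has a voltage $v_j\neq0$, which is the corresponding pair of entries of $\nabla\ha$, and a complex power input $u_j$. In place of \eqref{e:G}, let $G(x)u$ equal the conjugate $(u_j/v_j)^*$ at port $j$, and zero elsewhere.

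Again $y^\top(u-\bar u)-\dot\s$ does not depend on $u$, and $u_j=\bar u_jv_j/\bar v_j$ gives $G(x)u=\bar G\bar u$. Since the real inner product of $a,b\in\mathbb{C}$ is $\operatorname{Re}(ab^*)$, we obtain
\begin{align*}
y^\top(u-\bar u)-\dot\s={}&\nabla\s^\top R\nabla\s\\
&+\sum_j\operatorname{Re}\frac{\bar u_j(v_j-\bar v_j)^2}{v_j\bar v_j}.
\end{align*}
Thus \eqref{e:ineq} holds exactly where the right side is nonnegative.

\section{Conclusion and future works}
\label{sec6}

The shifted passivity theorem of \cite{MMOS} was proved, under its original hypotheses, by evaluating the dissipation balance at one input. The accompanying stability results were recovered from the same identity. The argument needs $J$ and $R$ to be constant, since it uses the steady-state equation to turn $(J-R)\nabla\ha$ into $(J-R)\nabla\s$. A natural next step is to combine the test input with the conditions of \cite{Nima} for state-dependent matrices.

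\end{document}
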